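\documentclass{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm,enumitem}
\usepackage[top=2cm,bottom=3cm,left=2cm,right=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ii}{{\rm i}}
\newcommand{\dd}{{\rm d}}
\newcommand{\bb}{{\boldsymbol b}}
\newcommand{\cc}{{\boldsymbol c}}
\newcommand{\ee}{{\boldsymbol e}}
\newcommand{\bt}{{\boldsymbol t}}
\newcommand{\uu}{{\boldsymbol u}}
\newcommand{\vv}{{\boldsymbol v}}
\newcommand{\xx}{{\boldsymbol x}}
\newcommand{\yy}{{\boldsymbol y}}
\newcommand{\kM}{k_{\rm M}}
\newcommand{\kL}{k_{\rm L}}
\DeclareMathOperator{\rank}{rank}
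\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Flipped Toeplitz matrices: convergence of MINRES and attainable spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A real Toeplitz system $T\xx=\bb$ becomes symmetric when its rows are reversed, and it can then be solved by MINRES. We bound what this can gain over LSQR on the original system, for every real invertible $n\times n$ Toeplitz matrix. In exact arithmetic and for worst-case right-hand sides, LSQR reaches any tolerance $\epsilon\le1/4$ in at most $C\log(2n)$ times as many iterations as MINRES, whatever the condition number of $T$. A ratio of order $\sqrt{\log n}$ can occur. If the singular values of $T$ have relative gap $\gamma>0$, then the worst-case LSQR residual at each step equals the square of the worst-case MINRES residual, up to a factor $(2n/\gamma)^C$. Both results extend to symmetric positive definite Toeplitz preconditioners $P$, with $n$ replaced by $n\kappa(P)$. The proofs rest on a product inequality for the eigenvalues of all real Hankel matrices, and we show that this inequality has a converse. If the moduli of the nonzero real numbers $\lambda_1,\ldots,\lambda_d$ have relative gap $\gamma>0$, then the least order of a real Hankel matrix with exactly these nonzero eigenvalues is $\sqrt K$ up to a factor $(2d/\gamma)^C$, where $K=\max\{1,\max_j\prod_{i\ne j}|\lambda_j+\lambda_i|/|\lambda_j-\lambda_i|\}$.
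\end{abstract}

\section{Introduction}

Let $T=[t_{i-j}]_{i,j=1}^n$ be a real Toeplitz matrix, and let $Y$ be the $n\times n$ exchange matrix, which reverses the order of the coordinates. The flipped matrix
\[ H=YT=[t_{n+1-i-j}]_{i,j=1}^n \]
is a real Hankel matrix, hence symmetric, and every real Hankel matrix is obtained in this way.

Pestana and Wathen \cite{PW} proposed to solve $T\xx=\bb$ by applying the minimal residual method (MINRES) \cite{PS75} to $H\xx=Y\bb$. This gives short recurrences and a convergence theory based on eigenvalues. The same two properties are offered, without flipping, by LSQR \cite{PS82}, which is mathematically equivalent to the conjugate gradient method on the normal equations. A step of LSQR costs two matrix-vector products, and a step of MINRES costs one. On a definite matrix with condition number $\kappa$, the usual bounds are of order $\sqrt\kappa$ steps for MINRES and $\kappa$ steps for LSQR. On a spectrum that is symmetric about the origin, two steps of MINRES do, in the worst case, just what one step of LSQR does. The benefit of flipping therefore depends on how asymmetric the spectrum of a Hankel matrix can be.

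For Toeplitz matrices generated by a fixed function $f$, Ferrari et al.\ \cite{Ferrari} and Mazza and Pestana \cite{MP} proved that the eigenvalues of $H$ are asymptotically distributed as $\pm|f|$. Such a statement disregards $o(n)$ eigenvalues, and these can govern the convergence. Barbarino et al.\ \cite{BEG}, whose paper is our starting point, asked for spectral information suited to the analysis of MINRES. They obtained an alternating sign relation for real even $f$. For non-symmetric $T$, their localization results concern only the moduli of the eigenvalues. Pestana \cite{Pestana} determined the spectrum when $T$ is preconditioned by its positive definite symmetric part, and compared MINRES with LSQR numerically. We know of no comparison theorem valid for all Toeplitz matrices.

The spectra of infinite Hankel matrices are much better understood. Megretskii, Peller and Treil \cite{MPT} characterized them. In particular, any finite list of nonzero real numbers with distinct moduli is the nonzero spectrum of a self-adjoint Hankel operator; see also \cite{Ober,GG}. Pushnitski and Yafaev \cite{PY} proved that the spectrum is asymptotically symmetric if the symbol is smooth near $\pm1$. For finite matrices there are obstructions that depend on the order. Beckermann \cite{Beck} and Beckermann and Townsend \cite{BT} showed that positive definite Hankel matrices are exponentially ill-conditioned and have rapidly decaying eigenvalues. On the other hand, Landau's theorem \cite{Landau} implies that eigenvalues with distinct moduli and alternating signs can always be prescribed.

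In this paper we find the obstruction for arbitrary signs and use it to analyze MINRES. No generating function is assumed. Statements on iterative methods refer to exact arithmetic and, unless we say otherwise, to worst-case right-hand sides. The letter $C$ denotes an absolute constant.
\begin{itemize}[nolistsep,leftmargin=*]
\item For every real $n\times n$ Hankel matrix and every $z$ outside its spectrum, the product of the numbers $|z+\lambda_j|/|z-\lambda_j|$, with the two largest omitted, is at most $4n^2$ (Theorem~\ref{thm:prod}).
\item If the singular values of an invertible $T$ have relative gap $\gamma>0$, then the relative residuals $M_k$ of MINRES and $L_k$ of LSQR satisfy
\[ |\log L_k-2\log M_k|\le C\log(2n/\gamma),\qquad 0\le k<n \]
(Theorem~\ref{thm:square}). With high probability, the same holds for a Gaussian right-hand side.
\item For every invertible $T$, with no assumption on gaps or conditioning, and every tolerance $\epsilon\le1/4$, LSQR needs at most $C\log(2n)$ times as many iterations as MINRES (Theorem~\ref{thm:count}). For general symmetric matrices this ratio can be of order $\sqrt n$, and for Hankel matrices it can be of order $\sqrt{\log n}$ (Example~\ref{ex:gain}). Theorems~\ref{thm:square} and~\ref{thm:count} also cover positive definite Toeplitz preconditioners $P$, circulant ones included, with $n\kappa(P)$ in place of $n$ in the bounds.
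\item Given $d$ nonzero real numbers whose moduli have relative gap $\gamma>0$, we determine the least order of a real Hankel matrix with exactly these nonzero eigenvalues, up to a factor $(2d/\gamma)^C$ (Theorem~\ref{thm:inv}). For the numbers $1,2,\ldots,d$, the least order is $(1+\sqrt2)^d\,d^{O(1)}$.
\end{itemize}
Three ideas are borrowed. Low displacement rank is used to bound singular values in \cite{BT}, and approximate anticommutation is the mechanism of the symmetry principle in \cite{PY}. The construction of Hankel matrices through balanced linear systems comes from \cite{Ober,MPT}; what we add is a quantitative stability estimate. That estimate uses the argument behind Minami's bound for random Schr\"odinger operators \cite{Minami}.

Section~\ref{prel} collects notation and auxiliary facts. The main theorems are stated and proved in Section~\ref{main}. Section~\ref{ex} gives examples on their sharpness, and Section~\ref{conc} lists what remains open.

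\section{Preliminaries}\label{prel}

\subsection{Notation and terminology}

We write $C$ and $c$ for positive absolute constants, which may change from line to line. The spectral norm is $\|\cdot\|$, the condition number is $\kappa(X)=\|X\|\|X^{-1}\|$, and $\ee$ is the vector of all ones. Spectra are counted with multiplicity. For a finite multiset $\Lambda\subset\mathbb R$, put
\[ \Phi_\Lambda(z)=\prod_{\lambda\in\Lambda}\frac{z+\lambda}{z-\lambda},\qquad w_\Lambda(z)=1+\frac{2|z|}{\dist(z,\Lambda)}. \]
We drop the subscript when $\Lambda$ is clear. Note that $\Phi(-z)=1/\Phi(z)$, that $|\Phi(0)|=1$, and that each factor of $\Phi(z)$ has modulus at most $w(z)$.

\begin{definition}[\textbf{separated list}]\label{def:sep}
A list $\Lambda=\{\lambda_1,\ldots,\lambda_d\}$ of nonzero real numbers is separated if the moduli $|\lambda_j|$ are distinct. In this case we set
\[ \gamma(\Lambda)=\min_{i\ne j}\frac{\bigl||\lambda_i|-|\lambda_j|\bigr|}{|\lambda_i|+|\lambda_j|},\qquad \phi_j=\prod_{i\ne j}\frac{\lambda_j+\lambda_i}{\lambda_j-\lambda_i},\qquad K(\Lambda)=\max\{1,|\phi_1|,\ldots,|\phi_d|\}, \]
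with $\gamma(\Lambda)=1$ if $d=1$. We call $\gamma=\gamma(\Lambda)$ the relative gap.
\end{definition}

Distinct points $\mu,\mu'$ of $\Lambda\cup(-\Lambda)$ satisfy $|\mu-\mu'|\ge\gamma(|\mu|+|\mu'|)$. In particular, $K(\Lambda)\le\gamma^{-d}$. For the standard facts on Green functions and harmonic measure used below, see \cite{Ransford}.

\subsection{Residuals of MINRES and LSQR}\label{sec:res}

Let $T$ be a real invertible $n\times n$ Toeplitz matrix and let $P$ be a real symmetric positive definite Toeplitz matrix. The choice $P=I$ means no preconditioning. Since $Y$ commutes with $P$, the matrix $\widehat H$ below is symmetric:
\begin{equation}\label{hat}
\widehat T=P^{-1/2}TP^{-1/2},\qquad \widehat H=Y\widehat T=P^{-1/2}HP^{-1/2},\qquad \nu=2n\kappa(P).
\end{equation}
Let $\Lambda$ be the spectrum of $\widehat H$. The moduli of its elements are the singular values of $\widehat T$.

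We compare MINRES for $\widehat H\xx=Y\bb$ with LSQR for $\widehat T\xx=\bb$, both started from zero. Let $\mathcal P_k$ be the set of real polynomials $p$ of degree at most $k$ with $p(0)=1$. After $k$ steps, the residual norms are $\min_{p\in\mathcal P_k}\|p(\widehat H)Y\bb\|$ and $\min_{q\in\mathcal P_k}\|q(\widehat H^2)Y\bb\|$, respectively. Their maxima over unit vectors $\bb$ are \cite{GrGu}
\[ M_k=\min_{p\in\mathcal P_k}\max_{\lambda\in\Lambda}|p(\lambda)|,\qquad L_k=\min_{q\in\mathcal P_k}\max_{\lambda\in\Lambda}|q(\lambda^2)|. \]
Clearly $M_{2k}\le L_k$ and $M_n=L_n=0$. The iteration counts for a tolerance $\epsilon$ are
\[ \kM(\epsilon)=\min\{k:M_k\le\epsilon\},\qquad \kL(\epsilon)=\min\{k:L_k\le\epsilon\}. \]
The following lemma is classical; see, e.g., \cite{LT}.

\begin{lemma}\label{lem:dual}
Let $S$ be a finite set of nonzero real numbers, and suppose that $E=\min_{p\in\mathcal P_k}\max_S|p|$ is positive. Then there are distinct points $s_0,\ldots,s_k\in S$ such that the numbers $\ell_j=\prod_{i\ne j}(1-s_j/s_i)^{-1}$ satisfy $\sum_j|\ell_j|=1/E$. Moreover, the minimizer $p$ satisfies $p(s_j)=E\sign\ell_j$.
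\end{lemma}
\begin{proof}
For any $k+1$ distinct points, Lagrange interpolation gives $1=p(0)=\sum_j\ell_jp(s_j)$. Hence the minimum over these points is $1/\sum_j|\ell_j|$, and it is attained only with the stated signs. By Helly's theorem in the $k$-dimensional affine space $\mathcal P_k$, the number $E$ is the largest of these minima.
\end{proof}

We have $\prod_j(1-z/s_j)^{-1}=\sum_j\ell_j(1-z/s_j)^{-1}$, and $|1-z/s|^{-1}\le w(z)$ for $s\in\Lambda$. So, if $M_k>0$, there are distinct $s_0,\ldots,s_k\in\Lambda$ such that
\begin{equation}\label{omM}
\omega_{\rm M}(z)=\prod_{j=0}^k\Bigl(1-\frac z{s_j}\Bigr)\quad\mbox{satisfies}\quad\frac1{|\omega_{\rm M}(z)|}\le\frac{w(z)}{M_k}.
\end{equation}
Similarly, apply the lemma to the squares of the eigenvalues and use $2(1-z^2/s^2)^{-1}=(1-z/s)^{-1}+(1+z/s)^{-1}$. If $L_k>0$, we find $s_0',\ldots,s_k'\in\Lambda$ with distinct moduli such that
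\begin{equation}\label{omL}
\omega_{\rm L}(z)=\prod_{j=0}^k\Bigl(1-\frac{z^2}{s_j'^{\,2}}\Bigr)\quad\mbox{satisfies}\quad\frac1{|\omega_{\rm L}(z)|}\le\frac{\max\{w(z),w(-z)\}}{L_k}.
\end{equation}

\subsection{Displacement structure of flipped Toeplitz matrices}

\begin{lemma}\label{lem:disp}
Let $X$ be the $n\times n$ lower triangular matrix with $1$ on the diagonal and $2$ everywhere below it. Then $\kappa(X)\le4n^2$. Moreover, $\rank(XH+HX)\le2$ for every Hankel matrix $H$, and $\rank(XP-PX)\le2$ for every Toeplitz matrix $P$.
\end{lemma}
\begin{proof}
If $Z$ is the lower shift matrix, then $X=(I+Z)(I-Z)^{-1}$ and $X^{-1}=(I-Z)(I+Z)^{-1}$. Both have entries of modulus at most $2$, so $\kappa(X)\le4n^2$.

Write $X=J+\ee\ee^T$ with $J=[\sign(i-j)]$. Let $H=[h_{i+j}]$ and $g_m=\sum_{2\le l\le m}h_l$. Then
\[ (JH)_{ij}=g_{i+j-1}+g_{i+j}-g_j-g_{n+j},\qquad (HJ)_{ij}=-(JH)_{ji}. \]
Thus $JH+HJ=\uu\ee^T-\ee\uu^T$ with $u_i=g_i+g_{n+i}$. Taking $H=YP$ and using $JY=-YJ$, we also get $PJ-JP=Y\uu\ee^T-\ee\uu^T$ for the corresponding $\uu$. When $J$ is replaced by $X$, both right-hand sides keep the form $\xx\ee^T+\ee\yy^T$.
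\end{proof}

\subsection{Random diagonal perturbations}

The next lemma is a version of Minami's estimate \cite{Minami}. For a square matrix $F$, we write $\Im F=(F-F^*)/(2\ii)$.

\begin{lemma}\label{lem:minami}
Let $F\in\mathbb C^{d\times d}$ have semidefinite $\Im F$, and let $D$ be diagonal with independent entries uniformly distributed in $[1,2]$. For $\delta>0$, the probability that $F+D$ has two singular values not exceeding $\delta$ is at most $8d^6\delta^2$.
\end{lemma}
\begin{proof}
Passing to the adjoint if necessary, assume $\Im F\le0$. The matrix $Q=(F+D-\ii\delta I)^{-1}$ satisfies $\Im Q\ge\delta Q^*Q$. On the event in question, $Q$ has two singular values at least $1/(2\delta)$. Hence $\Im Q\ge UU^*/(4\delta)$ for some $d\times2$ matrix $U$ with orthonormal columns. By the Cauchy--Binet formula, there is a pair $S$ of row indices with $\sigma_{\min}(U_S)^2\ge|\det U_S|^2\ge2/d^2$. The principal submatrix $Q_{SS}$ then satisfies $\Im Q_{SS}\ge I/(2d^2\delta)$, and so $\|(Q_{SS})^{-1}\|\le2d^2\delta$.

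By the Schur complement formula, $(Q_{SS})^{-1}$ is the sum of $D_{SS}$ and a matrix that does not depend on $D_{SS}$. Given the other entries of $D$, each of the two entries of $D_{SS}$ is therefore confined to an interval of length $4d^2\delta$. It remains to sum over the at most $d^2/2$ pairs $S$.
\end{proof}

\section{Main results: convergence of MINRES and attainable spectra}\label{main}

We begin with the eigenvalue inequality on which the other results depend. Empty products are equal to $1$.

\begin{theorem}\label{thm:prod}
Given a multiset $\Lambda$ of $n$ real numbers and $z\in\mathbb C\setminus\Lambda$, let $\rho_1\ge\cdots\ge\rho_n$ be the numbers $|z+\lambda|/|z-\lambda|$, $\lambda\in\Lambda$.
\begin{enumerate}[nolistsep,leftmargin=*]
\item If $\Lambda$ is the spectrum of a real Hankel matrix, then $\rho_3\rho_4\cdots\rho_n\le4n^2$.
\item If $\Lambda$ is the spectrum of the matrix $\widehat H$ in \eqref{hat}, then $\rho_5\rho_6\cdots\rho_n\le\nu^4$. In particular,
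\begin{equation}\label{Phi}
|\Phi(z)|\le\nu^4w(z)^4.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Let $H$ be any real symmetric matrix with spectrum $\Lambda$, and let $X$ be invertible with $\rank(XH+HX)\le r$. We claim that
\begin{equation}\label{gen}
\rho_{r+1}\cdots\rho_n\le\kappa(X)^{r/2}.
\end{equation}
We may assume that $n>r$ and, by continuity, that $z$ is not real. The matrix $W=(zI+H)(zI-H)^{-1}$ is normal and has singular values $\rho_j$. By the resolvent identity,
\[ XWX^{-1}-W^{-1}=2z\bigl[(zI-XHX^{-1})^{-1}-(zI+H)^{-1}\bigr] \]
has rank at most $r$. Hence $Q=WXWX^{-1}$ has the eigenvalue $1$ at least $n-r$ times. So $\det Q$ is a product of $r$ eigenvalues of $Q$, and it is an eigenvalue of the exterior power $\wedge^rQ$. Therefore
\[ (\rho_1\cdots\rho_n)^2=|\det Q|\le\|\wedge^rW\|^2\,\|\wedge^rX\|\,\|\wedge^rX^{-1}\|\le(\rho_1\cdots\rho_r)^2\kappa(X)^r, \]
which is \eqref{gen}.

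Item~1 now follows from Lemma~\ref{lem:disp}. For item~2, take $X$ from that lemma and put $\widehat X=P^{1/2}XP^{-1/2}$. Then $\kappa(\widehat X)\le4n^2\kappa(P)\le\nu^2$, and
\[ \widehat X\widehat H+\widehat H\widehat X=P^{-1/2}\bigl[(PX-XP)P^{-1}H+(XH+HX)\bigr]P^{-1/2} \]
has rank at most $4$. Apply \eqref{gen} with $r=4$.
\end{proof}

Our second result determines the convergence curve of MINRES from the singular values alone, up to a polynomial factor.

\begin{theorem}\label{thm:square}
In the setting of Section~{\rm\ref{sec:res}}, suppose that the singular values of $\widehat T$ are distinct, with relative gap $\gamma$. Then
\begin{equation}\label{square}
(\nu/\gamma)^{-C}M_k^2\le L_k\le(\nu/\gamma)^CM_k^2,\qquad k=0,\ldots,n-1.
\end{equation}
\end{theorem}
\begin{proof}
In this proof, $a\lesssim b$ means $a\le(\nu/\gamma)^Cb$. Both $M_k$ and $L_k$ are positive. For $\mu\in\Lambda\cup(-\Lambda)$, consider the circle $|z-\mu|=\gamma|\mu|/2$. It encloses neither $0$ nor any other point of $\Lambda\cup(-\Lambda)$, and $w(\pm z)\le7/\gamma$ on it. By \eqref{omM}, \eqref{omL} and \eqref{Phi}, on this circle we have
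\begin{equation}\label{circ}
|\Phi|\lesssim1,\qquad1/|\Phi|\lesssim1,\qquad1/|\omega_{\rm M}|\lesssim1/M_k,\qquad1/|\omega_{\rm L}|\lesssim1/L_k.
\end{equation}

\emph{Lower bound.} Let $\psi(z)=1/(z\Phi(z)\omega_{\rm M}(z)^2)$. Since $\Phi$ has a pole at each zero of $\omega_{\rm M}$, all poles of $\psi$ are simple. The residue at $0$ is $\pm1$. The other poles lie in $\Lambda\cup(-\Lambda)$, and by \eqref{circ} their residues have modulus $\lesssim M_k^{-2}$. Let $q\in\mathcal P_k$ attain $L_k$. Then $q(z^2)\psi(z)=O(z^{-3})$ at infinity, so the residues of this function sum to zero. This gives $1\lesssim L_kM_k^{-2}$.

\emph{Upper bound.} Let $p=\prod_\theta(1-z/\theta)\in\mathcal P_k$ attain $M_k$, and put $\varrho=\gamma/(2n)$. Whenever a zero $\theta$ satisfies $|\theta-\mu|\le\varrho|\mu|$ for some $\mu\in\Lambda$, replace it by $\mu$, which is unique. Call the resulting polynomial $\tilde p$. For $\lambda\in\Lambda\setminus\{\mu\}$, one replacement multiplies $|p(\lambda)|$ by
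\[ \frac{|\theta|}{|\mu|}\,\frac{|\mu-\lambda|}{|\theta-\lambda|}\le\frac{1+\varrho}{1-\varrho/\gamma}\le\frac{2n+1}{2n-1}. \]
Hence $|\tilde p|\le3M_k$ on $\Lambda$. If $\lambda\in\Lambda$ and $\tilde p(\lambda)\ne0$, then all zeros of $\tilde p$ are at distance at least $\varrho|\lambda|$ from $\lambda$, so $|\lambda\tilde p'(\lambda)|\le(k/\varrho)|\tilde p(\lambda)|$. In every case,
\begin{equation}\label{ptilde}
|\tilde p(\lambda)|^2+|\lambda\,\tilde p(\lambda)\tilde p'(\lambda)|\lesssim M_k^2,\qquad\lambda\in\Lambda.
\end{equation}
Now let $\psi(z)=\Phi(z)/(z\,\omega_{\rm L}(z))$. The zeros of $\Phi$ cancel the zeros of $\omega_{\rm L}$ that lie in $-\Lambda$. So $\psi$ has a simple pole at $0$ with residue $\pm1$, and its other poles lie in $\Lambda$. By \eqref{circ}, its principal part at $\lambda\in\Lambda$ is $a_2(z-\lambda)^{-2}+a_1(z-\lambda)^{-1}$ with $|a_1|\lesssim1/L_k$ and $|a_2|\lesssim|\lambda|/L_k$. The residue of $\tilde p^2\psi$ at $\lambda$ is $a_1\tilde p(\lambda)^2+2a_2\tilde p(\lambda)\tilde p'(\lambda)$, which has modulus $\lesssim M_k^2/L_k$ by \eqref{ptilde}. Since $\tilde p^2\psi=O(z^{-3})$, its residues sum to zero, and we obtain $1\lesssim M_k^2/L_k$.
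\end{proof}

\begin{corollary}\label{cor}
Under the assumptions of Theorem~{\rm\ref{thm:square}}, the following properties hold.
\begin{enumerate}[nolistsep,leftmargin=*]
\item If $0<\epsilon\le(\nu/\gamma)^{-C}$, then $\kM(\epsilon)/2\le\kL(\epsilon)\le\kM(\epsilon)$.
\item If $\bb$ is a standard Gaussian vector, then, with probability at least $1-2/n$, the actual relative residual norms of the two methods satisfy \eqref{square} for all $k<n$, with a larger constant $C$.
\end{enumerate}
\end{corollary}
\begin{proof}
Item~1 follows from \eqref{square}, $M_{2k}\le L_k$ and $L_n=0$. For item~2, with probability at least $1-2/n$ we have $\|\bb\|\le n$, and all coordinates of $Y\bb$ in an orthonormal eigenbasis of $\widehat H$ have modulus at least $n^{-2}$. The actual relative residual norms then lie in $[n^{-3}M_k,M_k]$ and $[n^{-3}L_k,L_k]$.
\end{proof}

Well-preconditioned matrices have tightly clustered singular values, and for them $\gamma$ may be tiny or zero. Our third result, Theorem~\ref{thm:count}, needs no gap. In its proof the small circles are replaced by a level curve of the MINRES polynomial. The next lemma controls how close this curve comes to the spectrum, on average.

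\begin{lemma}\label{lem:pot}
Let $p\in\mathcal P_k$ have degree $k\ge1$, let $0<E\le1/4$, and suppose that $\mathcal E=\{z\in\mathbb C:p(z)\in[-E,E]\}$ is contained in $\mathbb R$. Let $\mathfrak m$ be the harmonic measure at $0$ of the domain $\Omega=\{|p|>2E\}\cup\{\infty\}$. Then every finite nonempty $\Lambda\subset\mathcal E$ satisfies
\[ \int\log w_\Lambda\,\dd\mathfrak m\le C\log(k+1)\log(1/E). \]
\end{lemma}
\begin{proof}
The set $\Omega$ is connected by the maximum principle. Since $\mathcal E$ is real, $p$ has no critical value in $(-E,E)$. So $\mathcal E$ is the union of $k$ intervals with disjoint interiors, each mapped monotonically onto $[-E,E]$, and none of them contains $0$. Let $\theta_1,\ldots,\theta_k$ be the zeros of $p$, ordered by non-decreasing modulus.

Let $u$ be the composition of $p$ with the Green function of the complement of $[-E,E]$ with pole at infinity. Then $u(0)\le\log(2/E)\le\frac32\log(1/E)$, and
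\[ u(z)=\int\log|z-t|\,\dd\mu(t)+{\rm const}, \]
where $\mu$ is the pull-back of the arcsine distribution. Each zero splits its interval into two parts of $\mu$-mass $1/2$, and one part lies between the zero and the origin. Hence $\mu([-|\theta_j|,|\theta_j|])\ge j/2$. Let $G$ be the Green function of $\overline{\mathbb C}\setminus\mathcal E$ with pole at $0$.

\emph{Step 1: $G(\ii\rho)\le Cu(0)/j$ for $\rho=|\theta_j|$.} Put $h=u(\ii\rho)$. The function $\min\{u,h\}$ is nonnegative and superharmonic on $\overline{\mathbb C}\setminus\mathcal E$. It therefore dominates the Green potential of its Riesz measure, which gives
\[ \frac1{2\pi}\int_{\{u=h\}}G\,|\nabla u|\,\dd s\le u(0). \]
In the disk $|z-\ii\rho|\le\rho/2$, Harnack's inequality gives $G\ge G(\ii\rho)/3$. In the same disk,
\[ |\nabla u(z)|\ge\int\frac{\Im z}{|z-t|^2}\,\dd\mu(t)\ge\frac{\rho/2}{(5\rho/2)^2}\cdot\frac j2=\frac j{25\rho}. \]
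By the mean value property, the level set $\{u=h\}$ meets every circle in this disk centered at $\ii\rho$. So its length in the disk is at least $\rho/2$, and the claim follows.

\emph{Step 2: the area mean of $G$ over $\Delta_j=\{|z-\theta_j|\le\rho/2\}$ is at most $Cu(0)/j$.} The function $G$ is invariant under conjugation, and it is positive and harmonic in the upper half-plane. There it is a positive superposition of $\Im z$ and of the kernels $\Im z/|z-t|^2$, $t\in\mathbb R$. The mean of each of these functions over the upper half of $\Delta_j$ is at most $C$ times its value at $\ii\rho$. For $\Im z$, and for $|t|\ge3\rho$, this holds pointwise. For $|t|<3\rho$, it holds because the integral of the kernel along any horizontal line is $\pi$. Now apply Step~1.

\emph{Step 3: a majorant for $\log w_\Lambda$.} Let $b_j(z)$ be the mean of $\log|z-\zeta|$ over $\zeta\in\Delta_j$, minus $\log|z-\theta_j|$. With $r=2|z-\theta_j|/|\theta_j|$, we have $b_j=\log(1/r)-(1-r^2)/2$ for $r\le1$, and $b_j=0$ for $r\ge1$. Thus $b_j\ge0$ and $|\theta_j|/|z-\theta_j|\le4{\rm e}^{b_j(z)}$ everywhere.

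Let $G_\Omega\le G$ be the Green function of $\Omega$ with pole at $0$, extended by zero outside $\Omega$. For $\zeta\ne0$,
\[ \int\log|z-\zeta|\,\dd\mathfrak m(z)=\log|\zeta|+G_\Omega(\zeta)-G_\Omega(\infty). \]
Average this identity over $\Delta_j$, and subtract its value at $\zeta=\theta_j\notin\Omega$. We find that $\int b_j\,\dd\mathfrak m$ is the mean of $G_\Omega$ over $\Delta_j$. By Step~2, $\int b_j\,\dd\mathfrak m\le Cu(0)/j$.

Finally, let $z\in\partial\Omega$ and let $\theta_j$ be the zero nearest to $z$. If $|\lambda-z|<|z-\theta_j|/(2k)$, then $|p(\lambda)|>(1-1/(2k))^k|p(z)|\ge E$, so $\lambda\notin\Lambda$. Therefore
\[ w_\Lambda(z)\le1+\frac{4k|z|}{|z-\theta_j|}\le21k\,{\rm e}^{b_j(z)}. \]
It follows that $\int\log w_\Lambda\,\dd\mathfrak m\le\log(21k)+Cu(0)\sum_{j=1}^k1/j$, which proves the lemma.
\end{proof}

\begin{theorem}\label{thm:count}
In the setting of Section~{\rm\ref{sec:res}}, let $0<\epsilon\le1/4$, and write $\kM=\kM(\epsilon)$ and $\kL=\kL(\epsilon)$. Then
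\[ \frac{\kM}2\le\kL\le C\kM\Bigl(\log(\kM+1)+\frac{\log\nu}{\log(1/\epsilon)}\Bigr). \]
In particular, $\kL\le C\kM\log(2n\kappa(P))$.
\end{theorem}
\begin{proof}
The first inequality follows from $M_{2k}\le L_k$, and the last statement follows from the second inequality because $\kM\le n$. Put $k=\kM$ and $E=M_k\le\epsilon$. If $E=0$, then $\Lambda$ has at most $k$ distinct points and $L_k=0$. So assume $E>0$. Let $p\in\mathcal P_k$ attain $M_k$. By the minimality of $k$, its degree is $k$.

In Lemma~\ref{lem:dual}, the signs of the $\ell_j$ alternate on each side of the origin. So there are at least $k-1$ disjoint open intervals across which $p$ passes from $\pm E$ to $\mp E$. For $|t|<E$, the real polynomial $p-t$ thus has at least $k-1$ real zeros, and hence only real zeros. By continuity this also holds for $t=\pm E$. Therefore Lemma~\ref{lem:pot} applies to $p$, $E$ and $\Lambda$.

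Let $m$ be such that $L_m>0$. Take $\omega_{\rm L}$ of degree $2m+2$ as in \eqref{omL}, and put $\psi=\Phi/\omega_{\rm L}$. The function $\Phi$ vanishes at every zero of $\omega_{\rm L}$ outside $\Lambda$, so $\psi$ is holomorphic off $\Lambda$. Moreover, $|\psi(0)|=1$ and $\psi(z)=O(z^{-2m-2})$ at infinity. We claim that
\begin{equation}\label{psi}
|\psi(z)|\le C\nu^5w(z)^5/L_m,\qquad z\notin\Lambda.
\end{equation}
Let $\delta=\dist(z,\Lambda)$. There is a circle centered at $z$, of radius at most $\delta/2$, whose distance from $-\Lambda$ is at least $\delta/(8n)$. Indeed, the excluded radii have total length at most $\delta/4$. For $\zeta$ on this circle, $w(\zeta)\le3w(z)$ and $w(-\zeta)\le9n\,w(z)$. Now \eqref{psi} follows from \eqref{omL}, \eqref{Phi} and the maximum principle.

The function
\[ \log|\psi|+\frac{2m+2}k\log\frac{|p|}{2E} \]
is subharmonic in $\Omega\setminus\{\infty\}$ and bounded near infinity. On $\partial\Omega$ it equals $\log|\psi|$. Its value at $0$ is therefore at most $\int\log|\psi|\,\dd\mathfrak m$. By \eqref{psi} and Lemma~\ref{lem:pot},
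\[ \frac{2m+2}k\log\frac1{2E}\le\log\frac{C\nu^5}{L_m}+C\log(k+1)\log\frac1E. \]
Since $2\log(1/(2E))\ge\log(1/E)$, we obtain
\[ \log L_m\le C\log\nu-\Bigl(\frac mk-C\log(k+1)\Bigr)\log\frac1E. \]
Thus $L_m\le E\le\epsilon$ as soon as $m\ge Ck\bigl(\log(k+1)+\log\nu/\log(1/\epsilon)\bigr)$.
\end{proof}

Our last result, Theorem~\ref{thm:inv}, is a converse of Theorem~\ref{thm:prod}. We prepare it with two lemmas. They construct a Hankel operator with prescribed eigenvalues whose entries decay at a controlled rate.

\begin{lemma}\label{lem:sector}
Let $\Gamma=\diag(\lambda_1,\ldots,\lambda_d)$, where the $\lambda_j$ form a separated list with relative gap $\gamma$. Let $A$ be a real matrix such that $A\Gamma=\Gamma A^T$ and $A+A^T=-\cc\cc^T$ for some $\cc\in\mathbb R^d$. If $\alpha$ is a simple non-real eigenvalue of $A$, then
\begin{equation}\label{sector}
\prod_{\alpha'\ne\alpha}\Bigl(1+\frac{4\Re\alpha\,\Re\alpha'}{|\alpha-\alpha'|^2}\Bigr)\ge1+\gamma^2,
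\end{equation}
where $\alpha'$ runs over the other eigenvalues of $A$.
\end{lemma}
\begin{proof}
Let $A\xx=\alpha\xx$ with $\xx\ne0$, and put $\yy=\Gamma^{-1}\xx$. Then $A^T\yy=\alpha\yy$, and $\yy^T\xx\ne0$ because $\alpha$ is simple. Define $\chi=\|\xx\|^2\|\yy\|^2/|\yy^T\xx|^2$.

We first show that $\chi$ equals the product in \eqref{sector}. The hypothesis on $A+A^T$ gives $|\cc^T\xx|^2=2|\Re\alpha|\|\xx\|^2$ and $|\cc^T\yy|^2=2|\Re\alpha|\|\yy\|^2$. It also gives
\[ \frac{\det(sI+A^T)}{\det(sI-A)}=1-\cc^T(sI-A)^{-1}\cc. \]
Comparing the moduli of the residues at $s=\alpha$, we find
\[ 2|\Re\alpha|\prod_{\alpha'\ne\alpha}\frac{|\alpha+\overline{\alpha'}|}{|\alpha-\alpha'|}=\frac{|\cc^T\xx|\,|\cc^T\yy|}{|\yy^T\xx|}=2|\Re\alpha|\sqrt\chi. \]
This proves the assertion if $\Re\alpha\ne0$. If $\Re\alpha=0$, then $\cc^T\xx=0$ and $A^T\overline\xx=\alpha\overline\xx$. In that case $\yy$ is parallel to $\overline\xx$, and both $\chi$ and the product equal $1$.

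Next, normalize $\xx$ so that the weights $a_j=|x_j|^2/|\lambda_j|$ have sum $1$. Then $|\yy^T\xx|\le1$. Since $\overline\xx$ is an eigenvector of $A$ for $\overline\alpha\ne\alpha$, we have $0=\yy^T\overline\xx=\sum_ja_j\sign\lambda_j$. Consequently, the pairs $(i,j)$ with $\lambda_i\lambda_j<0$ carry half of the total weight $\sum_{i,j}a_ia_j=1$. The ratio $(\lambda_i^2+\lambda_j^2)/(2|\lambda_i\lambda_j|)$ is at least $1+2\gamma^2$ for these pairs, and at least $1$ for all pairs. Hence
\[ \chi\ge\|\xx\|^2\|\yy\|^2=\sum_{i,j}a_ia_j\frac{\lambda_i^2+\lambda_j^2}{2|\lambda_i\lambda_j|}\ge1+\gamma^2. \qedhere \]
\end{proof}

In the rest of this section, $a\lesssim b$ means $a\le(2d/\gamma)^Cb$.

\begin{lemma}\label{lem:real}
Let $\Lambda=\{\lambda_1,\ldots,\lambda_d\}$ be a separated list, with $\gamma=\gamma(\Lambda)$ and $K=K(\Lambda)$. Put $\Gamma(\bt)=\diag(\lambda_j{\rm e}^{t_j})$. There exist a positive integer $N\lesssim K$, a number $\eta\in(0,\gamma/4]$ with $\log(1/\eta)\lesssim1$, and continuous maps $\bt\mapsto B(\bt)\in\mathbb R^{d\times d}$ and $\bt\mapsto\vv(\bt)\in\mathbb R^d$ on $[-\eta,\eta]^d$, such that for every $\bt$
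\begin{equation}\label{real}
B\Gamma=\Gamma B^T,\qquad I-B^TB=\vv\vv^T,\qquad\|B^N\|\le1/2.
\end{equation}
\end{lemma}
\begin{proof}
We take $\bt=0$ until the last step.

\emph{Step 1: a family of systems.} Let $A_0=[-\lambda_i/(\lambda_i+\lambda_j)]_{i,j=1}^d$. For a diagonal matrix $D$ with entries in $[1,2]$, put
\[ A=KD^{-1/2}A_0D^{-1/2},\qquad\cc=\sqrt K\,D^{-1/2}\ee. \]
Then $A\Gamma=\Gamma A^T$ and $A+A^T=-\cc\cc^T$. The formula for the inverse of a Cauchy matrix \cite{Schechter} gives
\[ (A_0^{-1})_{ij}=-\frac{4\lambda_i\phi_i\phi_j}{\lambda_i+\lambda_j}. \]
Since $|\lambda_i|/|\lambda_i+\lambda_j|\le1/\gamma$, both $\|A\|$ and $\|A^{-1}\|$ are at most $R=8dK/\gamma$. So every eigenvalue $\alpha$ of $A$ satisfies $1/R\le|\alpha|\le R$ and $\Re\alpha\le0$. Also, $\log R\lesssim1$ because $K\le\gamma^{-d}$.

\emph{Step 2: the choice of $D$.} Let $\delta=c/(d^6\log R)$ with $c$ small. We claim that, for some $D$, no two of the $d$ eigenvalues $\alpha,\alpha'$ of $A$ satisfy
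\begin{equation}\label{bad}
|\Re\alpha|\le\delta|\alpha|,\qquad|\alpha-\alpha'|\le\delta|\alpha|.
\end{equation}
Consider the numbers $\beta=\pm(1+\delta)^l$, $l\in\mathbb Z$, with $1/R\le|\beta|\le2R$. There are at most $C\delta^{-1}\log R$ of them. If \eqref{bad} holds, then one of them satisfies $|\beta|\ge|\alpha|$, $|\alpha-\ii\beta|\le3\delta|\beta|$ and $|\alpha'-\ii\beta|\le4\delta|\beta|$.

Take a Schur form of $A$ whose leading $2\times2$ block has diagonal entries $\alpha,\alpha'$. Since $A+A^T\le0$, the off-diagonal entry of this block has modulus at most $2\sqrt{\Re\alpha\,\Re\alpha'}\le3\delta|\beta|$. Hence $A-\ii\beta I$ has two singular values not exceeding $7\delta|\beta|$. Now
\[ D^{1/2}(A-\ii\beta I)D^{1/2}=-\ii\beta(F+D),\qquad F=\ii KA_0/\beta, \]
so $F+D$ has two singular values not exceeding $14\delta$. The matrix $\Im F=-K\ee\ee^T/(2\beta)$ is semidefinite. If $D$ is random as in Lemma~\ref{lem:minami}, the probability that this happens for some $\beta$ is at most $Cd^6\delta\log R<1$. This proves the claim. We fix such a $D$.

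\emph{Step 3: the eigenvalues of $A$ lie in a sector.} Let $\epsilon_0=\delta\gamma^2/(16d)$, and suppose that an eigenvalue satisfies $|\Re\alpha|<\epsilon_0|\alpha|$. Then $\alpha$ is not real. By Step~2, it is simple, and every other eigenvalue satisfies $|\alpha-\alpha'|>\delta|\alpha|$. This implies $|\Re\alpha'|\le2|\alpha-\alpha'|$. The product in \eqref{sector} is then at most $(1+8\epsilon_0/\delta)^d\le{\rm e}^{\gamma^2/2}<1+\gamma^2$, which contradicts Lemma~\ref{lem:sector}. Hence $|\Re\alpha|\ge\epsilon_0|\alpha|$ for all eigenvalues, and $1/\epsilon_0\lesssim1$.

\emph{Step 4: the Cayley transform.} Put
\[ B=(I+A)(I-A)^{-1},\qquad\vv=\sqrt2\,(I-A^T)^{-1}\cc. \]
The two identities in \eqref{real} follow by direct multiplication. In particular, $\|B\|\le1$. An eigenvalue $\zeta=(1+\alpha)/(1-\alpha)$ of $B$ satisfies
\[ 1-|\zeta|^2=\frac{4|\Re\alpha|}{|1-\alpha|^2}\ge\frac{\epsilon_0}R. \]
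So the spectral radius of $B$ is at most $1-2\tau$, where $\tau=\epsilon_0/(4R)$. On the circle $|z|=1-\tau$ we have
\[ \|(zI-B)^{-1}\|\le\frac{\|zI-B\|^{d-1}}{|\det(zI-B)|}\le(2/\tau)^d. \]
Cauchy's formula gives $\|B^N\|\le(2/\tau)^d{\rm e}^{-\tau N}$. This is at most $1/4$ for some $N\lesssim K$, since $1/\tau\lesssim K$ and $\log(2/\tau)\lesssim1$.

\emph{Step 5: dependence on $\bt$.} Let $\eta=\gamma^2/(16NKd)$. Define $A(\bt)$, $B(\bt)$ and $\vv(\bt)$ by the same formulas, with $\lambda_j{\rm e}^{t_j}$ in place of $\lambda_j$ and with $K$ and $D$ unchanged. The two identities in \eqref{real} remain valid. On $[-\eta,\eta]^d$ the relative gap stays above $\gamma/2$. Each entry of $A_0$ depends on at most two of the $t_j$, with partial derivatives bounded by $\gamma^{-2}$. Hence $\|A(\bt)-A\|\le2Kd\eta/\gamma^2$. Since $B=2(I-A)^{-1}-I$ and $\|(I-A(\bt))^{-1}\|\le1$, we get
\[ \|B(\bt)^N-B^N\|\le N\|B(\bt)-B\|\le2N\|A(\bt)-A\|\le1/4. \qedhere \]
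\end{proof}

Suppose that $B$, $\vv$ and $\Gamma$ satisfy \eqref{real}. Let $V$ be the $n\times d$ matrix with rows $\vv^TB^i$, $i=0,\ldots,n-1$. Then
\begin{equation}\label{hank}
V\Gamma V^T=[\vv^TB^{i+j}\Gamma\vv]_{i,j=0}^{n-1}
\end{equation}
is a Hankel matrix. Put $m=\lfloor n/2\rfloor$, and write $V=V'+V''$, where $V'$ keeps the first $m$ rows of $V$ and is zero elsewhere. The Gram matrix of the rows $l\le i<l'$ telescopes to $(B^l)^TB^l-(B^{l'})^TB^{l'}$. Therefore
\begin{equation}\label{gram}
\|V\|\le1,\qquad\|V^TV-I\|\le\sigma^2,\qquad\|V'^TV'-I\|\le\sigma^2,\qquad\|V''\|\le\sigma,\qquad\sigma=2^{-\lfloor m/N\rfloor}.
\end{equation}

\begin{theorem}\label{thm:inv}
Let $\Lambda$ be a separated list of length $d$, with $\gamma=\gamma(\Lambda)$ and $K=K(\Lambda)$.
\begin{enumerate}[nolistsep,leftmargin=*]
\item If $\Lambda$ is the nonzero spectrum of a real $n\times n$ Hankel matrix, then $n\ge\frac12\sqrt{\gamma K}$.
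\item If $n\ge(2d/\gamma)^C\sqrt K$, then $\Lambda$ is the nonzero spectrum of a real $n\times n$ Hankel matrix.
\end{enumerate}
\end{theorem}
\begin{proof}
For item~1, let $z\to\lambda_j$ in Theorem~\ref{thm:prod}. The largest factor $\rho_1$ belongs to $\lambda_j$, and zero eigenvalues give factors equal to $1$. The product of all factors but $\rho_1$ tends to $|\phi_j|$, and each of them has limit at most $1/\gamma$. Hence $|\phi_j|\le4n^2/\gamma$, and so $K\le4n^2/\gamma$.

We turn to item~2. If $d=1$, put $\lambda_1$ in the upper left corner and zeros elsewhere. Let $d\ge2$ and $\lambda_1<\cdots<\lambda_d$. We split $\Lambda$ into two halves and realize them in opposite corners of the matrix.

\emph{Step 1: splitting.} Let $\Lambda_1$ and $\Lambda_2$ consist of the $\lambda_j$ with odd and even index, respectively. We claim that $K(\Lambda_a)\lesssim\sqrt K$ for $a=1,2$. The zeros and poles of $g(z)=\prod_{\Lambda_1}(z-\lambda)/\prod_{\Lambda_2}(z-\lambda)$ interlace, so $g$ or $-g$ maps the upper half-plane into itself. The hyperbolic distance between $z$ and $-\overline z$ is at most $\log(4|z|^2/|\Im z|^2)$. By the Schwarz--Pick lemma, this also bounds $\bigl|\log|g(-\overline z)/g(z)|\bigr|$. Since $|g(-\overline z)/g(z)|=|\Phi_{\Lambda_1}(z)/\Phi_{\Lambda_2}(z)|$, we get
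\begin{equation}\label{split}
|\Phi_{\Lambda_a}(z)|^2\le\frac{4|z|^2}{|\Im z|^2}\,|\Phi_\Lambda(z)|,\qquad z\notin\mathbb R.
\end{equation}
Take $\lambda_j\in\Lambda_a$ and $z=\lambda_j(1+\ii\xi)$ with $\xi=\gamma/\sqrt d$. The factor of $\Phi_\Lambda(z)$ that belongs to $\lambda_j$ has modulus in $[2/\xi,3/\xi]$. The modulus of every other factor is within a factor $(1+1/d)^{1/2}$ of its modulus at $\lambda_j$. Let $\phi_j^{(a)}$ be the analogue of $\phi_j$ for $\Lambda_a$. Then \eqref{split} gives $|\phi_j^{(a)}|^2\le C|\phi_j|/\xi$, and the claim follows.

\emph{Step 2: an approximate solution.} Apply Lemma~\ref{lem:real} to $\Lambda_1$ and $\Lambda_2$. Let $N\lesssim\sqrt K$ be the larger of the two integers. Let $\eta$ be the minimum of $\gamma/4$ and the two radii, so that $\log(1/\eta)\lesssim1$. For $\bt\in[-\eta,\eta]^d$, form the matrices $V_a$ and $\Gamma_a$ as in \eqref{hank}, and put
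\[ H(\bt)=V_1\Gamma_1V_1^T+YV_2\Gamma_2V_2^TY=U\diag(\Gamma_1,\Gamma_2)U^T,\qquad U=[\,V_1\,|\,YV_2\,]. \]
This is a real Hankel matrix. The matrices $V_1'$ and $YV_2'$ are supported on disjoint sets of rows. By \eqref{gram}, $\|V_1^TYV_2\|\le2\sigma$ and $\|U^TU-I\|\le3\sigma$. If $n\ge(2d/\gamma)^C\sqrt K$ with $C$ large enough, then $3\sigma\le\eta/2$.

\emph{Step 3: an exact solution.} The matrix $U$ has rank $d$. So the nonzero eigenvalues of $H(\bt)$ are the eigenvalues of $(U^TU)^{1/2}\diag(\Gamma_1,\Gamma_2)(U^TU)^{1/2}$. The numbers $\lambda_j{\rm e}^{t_j}$ are still increasing in $j$, because $\eta<\gamma$. By Ostrowski's theorem \cite[Theorem~4.5.9]{HJ}, the $j$th smallest nonzero eigenvalue of $H(\bt)$ is $\lambda_j{\rm e}^{t_j}$ times a number in $[1-\eta/2,1+\eta/2]$. Write this number as ${\rm e}^{-f_j(\bt)}$. The map $(f_1,\ldots,f_d)$ is continuous and sends $[-\eta,\eta]^d$ into itself. By Brouwer's theorem it has a fixed point $\bt$, and for this $\bt$ the nonzero spectrum of $H(\bt)$ is exactly $\Lambda$.
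\end{proof}

\section{Examples}\label{ex}

The examples below are worked out analytically. The first concerns the sharpness of Theorem~\ref{thm:prod}, and the second that of Theorem~\ref{thm:count}.

\begin{example}\label{ex:int}
Let $\Lambda=\{1,2,\ldots,d\}$ with $d\ge2$. Then $\gamma=1/(2d-1)$ and
\[ |\phi_j|=\frac{(d+j)!}{2\,(j!)^2(d-j)!}=\frac12\binom dj\binom{d+j}j. \]
By Stirling's formula, the maximum over $j$ is $(3+2\sqrt2)^dd^{O(1)}$, and it is reached near $j=d/\sqrt2$. Theorem~\ref{thm:inv} shows that the least order of a real Hankel matrix with nonzero spectrum $\Lambda$ is
\[ (1+\sqrt2)^d\,d^{O(1)}. \]
In contrast, the list $1,-2,3,-4,\ldots$ is realized in order $d$. Indeed, Landau \cite{Landau} gives a real symmetric Toeplitz matrix $T$ with eigenvalues $1,\ldots,d$ whose eigenvectors are alternately symmetric and skew-symmetric, and we can take $YT$ or $-YT$.

The example also shows that $4n^2$ cannot be replaced by $Cn^a$ with $a<2$ in Theorem~\ref{thm:prod}. Such a bound would give $K\le Cn^a/\gamma$, while here $K$ grows exponentially and $n\le d^C\sqrt K$ is possible.
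\end{example}

\begin{example}\label{ex:gain}
Let $\epsilon=1/4$ and let $d$ be large. Choose $s_0,\ldots,s_d>0$ so that their squares are the extremal points of the Chebyshev polynomial of degree $d$ on $[d^{-2},1]$. For the matrix $\diag(s_0,\ldots,s_d)$ we have
\begin{equation}\label{cheb}
\frac1{L_d}=\cosh\Bigl(d\log\frac{d+1}{d-1}\Bigr)\longrightarrow\cosh2<4,
\end{equation}
so $\kL>d$. The spectrum lies in $[1/d,1]$, so $\kM\le C\sqrt d$. Thus, for general symmetric matrices of order $n$, the ratio $\kL/\kM$ can be of order $\sqrt n$.

We now embed this spectrum in a Hankel matrix. Let $\Lambda_0=\{1+s_0,\ldots,1+s_d\}$. Chebyshev points satisfy $|s_i^2-s_j^2|\ge cd^{-2}$ for $i\ne j$, and $\prod_{i\ne j}|s_i^2-s_j^2|\ge c^d$ for each $j$. Hence $\gamma(\Lambda_0)\ge cd^{-2}$ and $K(\Lambda_0)\le C^d$. Apply Lemma~\ref{lem:real} to $\Lambda_0$ with $\bt=0$, and take $n=2d^2N$. Then $\log n\le Cd$, and $\sigma=2^{-d^2}$ in \eqref{gram}. Consider the Hankel matrix
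\[ H=Y+V\Gamma V^T+YV\Gamma V^TY. \]
By \eqref{gram}, $V$ is within $C\sigma$ of a matrix $U$ that has orthonormal columns $\uu_j$ and is supported on the first $n/2$ rows. With $U$ in place of $V$, the vectors $\uu_j\pm Y\uu_j$ are eigenvectors with eigenvalues $(1+s_j)\pm1$, and all other eigenvalues are $\pm1$. So the eigenvalues of $H$ are within $C\sigma$ of the numbers $s_j$, $2+s_j$ and $\pm1$.

Perturbing the nodes $s_j^2$ by $C\sigma$ changes the coefficients $\ell_j$ of Lemma~\ref{lem:dual} by factors $1+o(1)$. By \eqref{cheb}, we still have $L_d>1/4$. For MINRES, multiply $1+z$ by the Chebyshev polynomial of degree $\lceil C\sqrt d\,\rceil$ for $[1/(2d),4]$, normalized to be $1$ at the origin. The product has modulus at most $1/5$ on this interval, and at most ${\rm e}^{C\sqrt d}\sigma$ at the eigenvalues near $-1$. Consequently, for $T=YH$ and $P=I$,
\[ \frac{\kL}{\kM}\ge c\sqrt d\ge c\sqrt{\log n}. \]
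The inequalities on the residuals are strict, so they persist under a small Toeplitz perturbation that makes $T$ non-symmetric.
\end{example}

\section{Conclusions}\label{conc}

The spectrum of a flipped Toeplitz matrix is close to symmetric in the sense of Theorem~\ref{thm:prod}. For nonzero eigenvalues with distinct moduli, Theorem~\ref{thm:inv} shows that this is the only obstruction, up to factors polynomial in their number and in the inverse of their relative gap. For the method of Pestana and Wathen, the consequence is that flipping improves the worst-case iteration count of LSQR by at most a factor $C\log(2n\kappa(P))$. If the singular values have relative gap $\gamma>0$ and the tolerance is at most $(\nu/\gamma)^{-C}$, it saves at most a factor $2$ in matrix-vector products.

Several questions remain. Without preconditioning, the largest ratio $\kL/\kM$ at a fixed tolerance is located here only between the orders $\sqrt{\log n}$ and $\log n$. Theorem~\ref{thm:inv} allows extra zero eigenvalues, and it does not decide which lists of length $n$ occur in order exactly $n$. Finally, we make no claim about particular right-hand sides, finite precision arithmetic, or multilevel Toeplitz matrices.

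\end{document}
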